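\documentclass[12pt, a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\def \qed {\hfill \hbox {\rule [-2pt]{3pt}{6pt}}}

\title{A gap theorem for default times with continuous law observed through
independent white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when a default can be foreseen from noisy observations.
The default time is any finite random time with a continuous distribution.
It is preceded by a hidden signal, and both are independent of the white noise in
which the signal is observed. The signal stops at default, is integrable, and has
finite energy on compact intervals before default. No Markov property, moment
bound or scaling is assumed.
We prove that the likelihood $m_n$ of default in the correct period, out of $2^n$
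equally probable periods, either exceeds $\exp(n^\alpha)$ infinitely often or is
eventually at most $\exp(-n^\alpha)$, for every $0<\alpha<1/2$.
In the first case the default is predictable and the observation is singular to
Wiener measure. In the second case the default is totally inaccessible, the
observation is absolutely continuous, and the default time cannot be recovered
from it even in hindsight. The exponent $1/2$ is optimal.
For a Brownian first-passage time with an adapted signal, the two cases are
distinguished by the growth of a kernel in Nakashima's representation theorem.
\end{abstract}

\section{Introduction}
Duffie and Lando \cite{DuffieLando} showed that a first-passage default, which is
predictable for someone who sees the firm's assets, has an intensity for an
investor who sees only noisy reports.
Kusuoka \cite{Kusuoka} and Nakagawa \cite{Nakagawa} developed this idea in
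filtering models with continuous observation.
Nakashima \cite{Nakashima} expressed the filter and the hazard rate of
Nakagawa's model through derivatives of the heat kernel, for a bounded signal.
\c{C}etin \cite{Cetin} obtained an intensity for diffusions observed through a
locally Lipschitz function. He also pointed out that it is not evident how much
information must be removed before the default becomes totally inaccessible.
The signals in these continuous-time models have finite energy up to default.
Davis and Monroe \cite{DavisMonroe} considered a signal of infinite energy, a
square-root drift started at a uniform time. They found that the observation is
absolutely continuous with respect to Wiener measure for small amplitudes and
singular for large ones. Yaskov \cite{Yaskov} completed the description for that
drift. Shamov \cite{Shamov} identified absolute continuity under an independent
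random shift with the existence of a Gaussian multiplicative chaos.
With correlated noise, which we do not treat, singular conditional laws of
first-passage times were found by Krylov \cite{Krylov} and by Benjamini and
Shamov \cite{BenjaminiShamov}.

In this paper we give a necessary and sufficient condition for total
inaccessibility under independent white noise, and we show that the only
alternative is predictability. To our knowledge, neither was known for general
signals.

First, we state a theorem that uses no model for the firm.
Let $(\Omega,\mathcal{B},P)$ be a complete probability space carrying a real
Brownian motion $W$, a random time $\tau$ with values in $(0,\infty)$, and a
measurable real process $h$, called the signal. We assume the following
throughout.
\begin{itemize}
\item[(A1)] The function $F(t)=P[\tau\le t]$ is continuous.
\item[(A2)] The pair $(\tau,h)$ is independent of $W$.
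\item[(A3)] Almost surely, $h_t=0$ for $t\ge\tau$, $\int_0^\tau|h_s|ds<\infty$,
and $\int_0^t h_s^2ds<\infty$ for every $t<\tau$.
\end{itemize}
The observation is
$$
Y_t=W_t+\int_0^t h_s\,ds .
$$
Let $\{\mathcal{F}_t\}$ be the usual augmentation of
$\sigma\{Y_s;s\le t\}\vee\sigma\{\tau\wedge t\}$. Predictability and total
inaccessibility refer to this filtration. Let $N_t=1_{\{\tau\le t\}}$ and let
$\Lambda$ be its compensator. For an event $A$, we put $\tau_A=\tau$ on $A$ and
$\tau_A=\infty$ on $A^c$. Let $C$ be the space of continuous paths on
$[0,\infty)$ starting at $0$, with the locally uniform topology, the coordinate
filtration $\{\mathcal{C}_t\}$ and Wiener measure $Q$.

For $n\ge0$, the points $\inf\{t\ge0;F(t)\ge i2^{-n}\}$, $0\le i<2^n$, divide
$(0,\infty)$ into a family $\mathcal{D}_n$ of $2^n$ left-open intervals. Each of
them contains $\tau$ with probability $2^{-n}$. We write $t(I)$ for the left
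endpoint of $I$, and $\mathbf{T}$ for the countable set of all these endpoints.
For $I\in\bigcup_n\mathcal{D}_n$ and $t\ge0$, let
$$
m_I=\frac{dP[Y\in\cdot\,,\ \tau\in I]}{dQ}\Big|_{\mathcal{C}_{t(I)}},
\qquad
Z_t=\frac{dP[Y\in\cdot\,,\ \tau>t]}{dQ}\Big|_{\mathcal{C}_t}.
$$
These densities exist and are positive by the Cameron--Martin theorem, because
only signals of finite energy are involved. Let $I_n$ be the interval of
$\mathcal{D}_n$ that contains $\tau$, and let
$$
t_n=t(I_n),\qquad m_n=m_{I_n}(Y),\qquad p_n=m_n/Z_{t_n}(Y).
$$
Thus $p_n$ is the probability that the observer assigned to default during the
period $I_n$, at the start of that period. Our main result is the following.

\begin{thm}\label{th1}
Assume {\rm (A1)--(A3)}. Let $A=\{\sup_n m_n=\infty\}$ and $0<\alpha<1/2$.\\
{\rm (1)} Almost surely,
\begin{eqnarray*}
m_n>\exp(n^\alpha)&\mbox{for infinitely many $n$}&\mbox{on }A,\\
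m_n\le\exp(-n^\alpha)&\mbox{for all large $n$}&\mbox{on }A^c .
\end{eqnarray*}
{\rm (2)} The time $\tau_A$ is predictable. It is announced by the times
$$
S_K=K\wedge\inf\{t(I);\ m_I(Y)>K\},\qquad K=1,2,\dots,
$$
which depend on $Y$ alone. The measure $P[Y\in\cdot\,,A]$ is singular to $Q$.\\
{\rm (3)} The time $\tau_{A^c}$ is totally inaccessible, and
$P[Y\in\cdot\,,A^c]\ll Q$. Moreover,
$$
P[\tau=T(Y),\ A^c]=0
$$
for every Borel function $T:C\to[0,\infty]$. Almost surely on $A^c$, the
sequence $\log(p_n/m_n)$ is bounded and $p_n\le\exp(-n^\alpha)$ for all large
$n$.\\
{\rm (4)} Up to a null set, $A$ is determined by $(\tau,h)$.
\end{thm}

So a default can be foreseen exactly when the presence of the signal can be
detected with certainty, and exactly when the default time can be read off from
the whole path of $Y$ afterwards. The compensator has a jump of size one at
$\tau$ on $A$ and has no other jump.

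Some assumption such as (A2) is necessary. Let $Y$ be a Brownian motion, let
$\theta$ be independent and uniform on $\{1,2\}$, and let $\tau$ be the hitting
time of $\theta$. By the Bessel bridge equation, $Y=W+\int h\,ds$, where $W$ is a
Brownian motion independent of $\tau$ and
$h_t=(\theta-Y_t)/(\tau-t)-1/(\theta-Y_t)$ for $t<\tau$. Here (A1) and (A3)
hold, but $\Lambda$ jumps by $1/2$ when $Y$ first reaches $1$.

Theorem \ref{th1} gives a lower bound for the energy of any signal that announces
a default.

\begin{col}\label{col1}
Assume {\rm (A1)--(A3)}. Then, almost surely on $A$,
\begin{equation}\label{energy}
\limsup_{t\uparrow\tau}\ \frac{\int_0^t h_s^2\,ds}{-\log(F(\tau)-F(t))}\ \ge\ 2 .
\end{equation}
\end{col}

Second, we turn to first-passage times. We use the following assumption, which
implies (A1)--(A3).
\begin{itemize}
\item[(B)] There are a filtration $\{\mathcal{H}_t\}$ independent of $W$ and an
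$\mathcal{H}_t$-Brownian motion $X$ started at $x_0>0$ such that $\tau$ is the
first zero of $X$. The signal $h$ is $\mathcal{H}_t$-progressively measurable and
satisfies (A3).
\end{itemize}
The signal may depend on the whole past of $X$ and on other hidden factors. The
additional bounded drifts in \cite{Nakagawa,Nakashima} can be removed on each
finite horizon by an equivalent change of measure. This does not affect
predictability, total inaccessibility or the existence of an intensity.
For $t\in\mathbf{T}$, $r>t$ and $y\in C$, let
\begin{eqnarray*}
\gamma(u,x)&=&\frac{x}{\sqrt{2\pi u^3}}\exp\Big(-\frac{x^2}{2u}\Big),\\
\rho_t(y)&=&\exp\Big(\int_0^t h_s\,dy_s-\frac12\int_0^t h_s^2\,ds\Big)
\qquad\mbox{on }\{\tau>t\},\\
q(r,t;y)&=&E[1_{\{\tau>t\}}\gamma(r-t,X_t)\rho_t(y)].
\end{eqnarray*}
A jointly measurable version of the integral is fixed in Section \ref{sec:2}.
The function $q$ is the counterpart of the kernel $-I^{(1)}(r,t;1)$ of
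\cite{Nakashima}, whose limit on the diagonal gives the hazard rate there.
Limits of $q$ and $Z$ in $t$ are taken along $\mathbf{T}$, which is dense under (B).

\begin{thm}\label{th2}
Assume {\rm (B)}.\\
{\rm (1)} Up to a null set,
$A=\{\limsup_{t\uparrow\tau}(\tau-t)\,q(\tau,t;Y)=\infty\}$.\\
{\rm (2)} Let $D=\{\limsup_{t\uparrow\tau}q(\tau,t;Y)<\infty\}$. Almost surely,
$$
\lambda_r=\lim_{t\uparrow r}\,q(r,t;Y)/Z_t(Y)
$$
exists for almost every $r<\tau$. The process $\int_0^{t\wedge\tau}\lambda_r dr$
is the absolutely continuous part of $\Lambda$, and it is the compensator of
$1_DN$.\\
{\rm (3)} Let $h_t=b(X_t)1_{\{t<\tau\}}$, where $b$ is any locally bounded Borel
function on $(0,\infty)$ with $\int_0^1x|b(x)|dx<\infty$. Then one of the
following holds with probability one: $\Lambda$ is absolutely continuous,
$\Lambda$ is continuous and singular, or $\Lambda=N$.\\
{\rm (4)} For every $c\in\mathbf{R}$ there is a signal satisfying {\rm (B)} such
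that, almost surely,
$$
\limsup_{n\to\infty}\,n^{-1/2}\log m_n=c
$$
and the left-hand side of {\rm (\ref{energy})} is at most $2$.
\end{thm}

Taking $0<|c|<1$ in (4), we see that each of the two bounds in Theorem
\ref{th1}(1) can fail for $\alpha=1/2$, and that the constant in Corollary
\ref{col1} is optimal. Assertion (2) follows from a standard Lebesgue
decomposition and is included to complete the classification.

The main step is Theorem \ref{th1}(1). We take from Eldan and Lee
\cite{EldanLee} (see also Lehec \cite{Lehec}) the idea of raising a log-convex
density by a small adapted perturbation along its own drift. Their results
concern one density at a time. Here they would give bounds of order $n^{-1/2}$ at
best, which are not summable. Our new ingredient is a single perturbation that
acts on all the densities $m_{I_n}$. We construct it from random signs and the
dyadic decomposition used in the Rademacher--Menshov theorem. We also use a
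truncated second moment, as in Berestycki \cite{Berestycki}, and the relation
between a supermartingale and its explosion time, which goes back to F\"ollmer
\cite{Follmer}.

\section{Evaluation of likelihood ratios}\label{sec:2}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the
norm of $\mathbf{H}=L^2(0,\infty)$, and $\int k$ for the path
$t\mapsto\int_0^tk_sds$. For $I\in\mathcal{D}_n$, let
$P^I=P[\,\cdot\,|\tau\in I]$ and $L_I=2^nm_I$. Then $L_I$ is the density on
$\mathcal{C}_{t(I)}$ of the law of $Y$ under $P^I$. Note that (A2) also holds
under $P^I$.

The variable $2^n(F(\tau)-F(t_n))$ is uniform on $(0,1)$, and
$P[F(\tau)=F(s)]=0$ for each rational $s$. Hence, almost surely,
\begin{equation}\label{grid}
t_n\uparrow\tau,\qquad\mbox{and}\qquad
F(\tau)-F(t_n)\ge n^{-2}2^{-n}\ \mbox{ for all large }n .
\end{equation}

\begin{lemma}\label{version}
Let $I\in\mathcal{D}_n$ and $t=t(I)$.\\
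{\rm (1)} There are a $\mathcal{C}_t$-measurable version of $L_I$, and a version
$\Pi_I(y,dg)$ of the conditional law under $P^I$ of $h1_{[0,t]}\in\mathbf{H}$
given $(Y_s)_{s\le t}$, such that
\begin{equation}\label{shift}
L_I\Big(y+\int k\Big)=L_I(y)\int_{\mathbf{H}}e^{\langle g,k\rangle}\,\Pi_I(y,dg)
\end{equation}
for every $k\in\mathbf{H}$ and every $y$ with $0<L_I(y)<\infty$.\\
{\rm (2)} There is a $\{\mathcal{C}_s\}$-predictable process $a_I$, vanishing
after $t$, such that $Q$-almost surely $\|a_I\|<\infty$ and
$\log L_I=\int a_I\,dy-\frac12\|a_I\|^2$. Under $P^I$, the process
$W^I=Y-\int a_I(Y)$ is a Brownian motion on $[0,t]$ in the filtration of $Y$.
\end{lemma}
{\it Proof.}
The case $t=0$ is trivial, so let $t>0$.
\\
(1) Let $(e_i)$ be the Haar basis of $L^2(0,t)$. Each $\int e_i\,dy$ is a finite
linear combination of values of $y$. For $g\in\mathbf{H}$ and $y\in C$ we define
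$$
\int_0^t g\,dy=\limsup_{j\to\infty}\sum_{i\le j}\langle g,e_i\rangle\int e_i\,dy
\ \in[-\infty,\infty].
$$
This is jointly measurable, and for each $g$ it is a version of the Wiener
integral. Replacing $y$ by $y+\int k$ adds exactly
$\langle g1_{[0,t]},k\rangle$ to it. Let $\nu$ be the law of $h1_{[0,t]}$ under
$P^I$. Let $L_I(y)$ be the total mass of the measure
$$
\exp\Big(\int_0^t g\,dy-\frac12\|g\|^2\Big)\nu(dg),
$$
and let $\Pi_I(y,\cdot)$ be its normalization when $0<L_I(y)<\infty$. These are
the required versions by the Cameron--Martin theorem and Bayes' formula.
Equation (\ref{shift}) follows from the definition.
\\
(2) Since $L_I>0$ almost surely, this follows from It\^o's representation of the
positive martingale $E_Q[L_I|\mathcal{C}_s]$ and Girsanov's theorem.
\qed

\medskip
We use these versions from now on. Let
$$
\ell_n=\log L_{I_n}(Y)=\log m_n+n\log2,\qquad
u_n=a_{I_n}(Y),\qquad \Pi_n=\Pi_{I_n}(Y,\cdot).
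$$
In particular, $\ell_0=0$ and $u_0=0$.

\begin{prop}\label{estimates}
Almost surely, the following hold for all large $n$.\\
{\rm (1)} $\|u_n-u_i\|^2\le4(\ell_n-\ell_i)+24\log n$ for all $0\le i<n$.\\
{\rm (2)} $\ell_n\le\frac34\|u_n\|^2+6\log n$.\\
{\rm (3)} $\Pi_n\{g;\ \langle g,u_n\rangle\ge\frac12\|u_n\|^2-12\log n\}\ge\frac12$.
\end{prop}
{\it Proof.}
Let $w$ be a Brownian motion and let $v$ be progressively measurable with
$\|v\|<\infty$. Since $E[\exp(\frac12\int v\,dw-\frac18\|v\|^2)]\le1$, we have
\begin{equation}\label{exp}
P\Big[\int v\,dw>\frac14\|v\|^2+6\log n\Big]\le n^{-3}.
\end{equation}
Fix $I\in\mathcal{D}_n$ and work under $P^I$. Then $I_0,\dots,I_n$ are
deterministic, so $u_0,\dots,u_n$ are adapted to $Y$. They all vanish after
$t(I)$. Substituting $dY=dW^I+u_n\,ds$ into Lemma \ref{version}(2), we obtain
$$
\ell_n-\ell_i=\int(u_n-u_i)\,dW^I+\frac12\|u_n-u_i\|^2,\qquad 0\le i<n .
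$$
By (\ref{exp}) with $v=u_i-u_n$, Assertion (1) fails with probability at most
$n\cdot n^{-3}$. By (\ref{exp}) with $v=u_n$, Assertion (2) fails with probability
at most $n^{-3}$.

Next, $W$ is a Brownian motion in the filtration generated by $W$ and
$(\tau,h)$, and $u_n$ is adapted to this filtration. Computing $\int u_n\,dY$
from the two decompositions of $Y$, we have
$$
\langle h1_{[0,t(I)]},u_n\rangle=\|u_n\|^2+\int u_n\,dW^I-\int u_n\,dW .
$$
By (\ref{exp}), the right-hand side is less than $\frac12\|u_n\|^2-12\log n$ with
probability at most $2n^{-3}$. We condition on $(Y_s)_{s\le t(I)}$, which
determines $u_n$, and apply Markov's inequality. This shows that Assertion (3)
fails with probability at most $4n^{-3}$.

These bounds do not depend on $I$, so they hold under $P$. The Borel--Cantelli
lemma completes the proof.
\qed

\begin{prop}\label{perturb}
Suppose that $W$ is a Brownian motion in a filtration in which $(\tau,h)$ is
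known at time $0$. Let $k$ be progressively measurable in this filtration with
$E[\|k\|^2]<\infty$, and let $Y^\varepsilon=Y+\varepsilon\int k$. Then, for every
Borel set $\Gamma\subset(0,\infty)\times C$,
$$
\lim_{\varepsilon\downarrow0}
P[(\tau,Y)\in\Gamma,\ (\tau,Y^\varepsilon)\notin\Gamma]=0 .
$$
\end{prop}
{\it Proof.}
Suppose first that $\|k\|$ is bounded, and let
$dP'=\exp(-\varepsilon\int k\,dW-\frac12\varepsilon^2\|k\|^2)dP$. By Girsanov's
theorem, the law of $(\tau,Y^\varepsilon)$ under $P'$ is the law of $(\tau,Y)$
under $P$. Also, $E[\log(dP/dP')]=\frac12\varepsilon^2E[\|k\|^2]$. By Pinsker's
inequality,
\begin{equation}\label{tv}
|E[f(\tau,Y^\varepsilon)]-E[f(\tau,Y)]|\le\frac{\varepsilon}{2}E[\|k\|^2]^{1/2}
\end{equation}
for every Borel function $f$ with values in $[0,1]$. This extends to general $k$
by stopping when $\int_0^tk_s^2ds$ reaches a level that tends to infinity.

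Let $\phi$ be continuous with values in $[0,1]$. Then
$\phi(\tau,Y^\varepsilon)\to\phi(\tau,Y)$ almost surely. Applying (\ref{tv}) to
$f=|1_\Gamma-\phi|$, we have
$$
\limsup_{\varepsilon\downarrow0}
E[|1_\Gamma(\tau,Y^\varepsilon)-1_\Gamma(\tau,Y)|]
\le2E[|1_\Gamma-\phi|(\tau,Y)].
$$
The right-hand side can be made arbitrarily small by the choice of $\phi$.
\qed

\section{Gap theorem}
In this section we prove Theorem \ref{th1} and Corollary \ref{col1}.
First, we prove the following, which gives Theorem \ref{th1}(1).

\begin{prop}\label{gap}
Let $0<\alpha<1/2$. Then the event
$$
\Omega_1=\{\log m_n\le n^\alpha\mbox{ for all large }n\}
\cap\{\log m_n>-n^\alpha\mbox{ infinitely often}\}
$$
has probability zero.
\end{prop}
{\it Proof.}
Fix $\beta\in(1/2,1-\alpha)$. We call an interval $(i,j]$ a block if $j-i=2^l$
for an integer $l\ge0$ and $i$ is a nonnegative multiple of $2^l$. Let
$$
d_{ij}=j^{-\beta}(u_j-u_i),\qquad
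V_t=\sum_{(i,j]}\int_0^td_{ij}(s)^2\,ds ,
$$
where the sum is over all blocks.

{\it Step 1.} We show that $V_\infty<\infty$ almost surely on $\Omega_1$.
By Proposition \ref{estimates}(1), there is a finite random variable
$\kappa\ge0$ such that
$$
\|u_j-u_i\|^2\le4(\ell_j-\ell_i)+24\log j+\kappa\qquad\mbox{for all }0\le i<j .
$$
We sum this over the blocks of one fixed length that are contained in $(0,2^s]$,
where $s\ge1$ is an integer. The first term telescopes, so the sum is at most
$4\ell_{2^s}+2^s(24s+\kappa)$. There are $s+1$ possible lengths, and
$\ell_n=O(n)$ from above on $\Omega_1$. Hence the blocks with
$2^{s-1}<j\le2^s$ contribute $O(s^22^{(1-2\beta)s})$ to $V_\infty$. This is
summable in $s$.

It now suffices to prove that $\Omega_2=\Omega_1\cap\{V_\infty\le K\}$ is null for
each constant $K$.

{\it Step 2.} We construct the perturbation. Enlarge the probability space by
independent uniform signs $\sigma_{ij}\in\{-1,1\}$, indexed by the blocks and
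independent of $(\tau,h,W)$. Consider the filtration generated by $W$ in which
$\tau$, $h$ and all the signs are known at time $0$. In this filtration $W$ is a
Brownian motion, and $d_{ij}$ and $V$ are predictable. Let
$$
k_s=\sum_{(i,j]}\sigma_{ij}\,d_{ij}(s)\,1_{\{V_s\le K\}} .
$$
By monotone convergence, $\sum\|d_{ij}1_{\{V\le K\}}\|^2\le K$. The terms of the
series are orthogonal in $L^2(P\otimes ds)$ because of the signs. So the series
converges there to a predictable process with $E[\|k\|^2]\le K$.

{\it Step 3.} We fix an outcome of $(\tau,h,W)$ in $\Omega_2$, outside a null
set, and write $P_\sigma$ and $E_\sigma$ for the probability and the expectation
over the signs. Then $k=\sum\sigma_{ij}d_{ij}$ in $L^2(P_\sigma;\mathbf{H})$.
There are infinitely many $n$ with $\ell_n>n\log2-n^\alpha$, and we consider
large $n$ of this kind. Since $\frac43\log2>0.9$, Proposition
\ref{estimates}(2) gives $\|u_n\|^2\ge0.9n$. Then Proposition
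\ref{estimates}(3) gives
\begin{equation}\label{overlap}
\Pi_n\{g;\ \langle g,u_n\rangle\ge n/3\}\ge1/2 .
\end{equation}
By the binary expansion of $n$, the interval $(0,n]$ is a disjoint union of at
most $1+\log_2n$ blocks. The sum of $u_j-u_i$ over these blocks is $u_n$.
Therefore, if $\langle g,u_n\rangle\ge n/3$, one of these blocks satisfies
$$
\langle g,d_{ij}\rangle\ge b_n:=\frac{n^{1-\beta}}{3(1+\log_2n)} .
$$
The sign of this block is $+1$ with probability $1/2$. The sum of all the other
terms of $\langle g,k\rangle$ is symmetric and independent of this sign. Hence
$P_\sigma[\langle g,k\rangle\ge b_n]\ge1/4$ for every such $g$.

Let $U_n=\Pi_n\{g;\langle g,k\rangle\ge b_n\}$. By (\ref{overlap}) and Fubini's
theorem, $E_\sigma[U_n]\ge1/8$. Since $U_n\le1$, we have
$P_\sigma[U_n\ge1/16]\ge1/16$. By Fatou's lemma, with $P_\sigma$-probability at
least $1/16$, we have $U_n\ge1/16$ for infinitely many of the $n$ under
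consideration.

Let $\varepsilon>0$ and $Y^\varepsilon=Y+\varepsilon\int k$. For each of these
$n$, Equation (\ref{shift}) gives
$$
\log m_{I_n}(Y^\varepsilon)\ge\log m_n+\varepsilon b_n-\log16
>-n^\alpha+\varepsilon b_n-\log16 .
$$
Since $1-\beta>\alpha$, the right-hand side exceeds $n^\alpha$ when $n$ is large.

{\it Step 4.} Let $I_n(r)$ be the interval of $\mathcal{D}_n$ containing $r$, and
let
$$
\Gamma=\{(r,y);\ \log m_{I_n(r)}(y)\le n^\alpha\mbox{ for all large }n\}.
$$
On $\Omega_2$ we have $(\tau,Y)\in\Gamma$. So Step 3 shows that
$$
P[(\tau,Y)\in\Gamma,\ (\tau,Y^\varepsilon)\notin\Gamma]\ge P[\Omega_2]/16
$$
for every $\varepsilon>0$. By Proposition \ref{perturb}, $P[\Omega_2]=0$.
\qed

\medskip
Second, we estimate the law of $Y$ on an event where $m_n$ has a summable bound.

\begin{prop}\label{second}
Let $(\varphi_n)_{n\ge0}$ be a summable sequence of positive numbers,
$\Phi_n=\sum_{l\ge n}\varphi_l$ and
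$G=\{m_n\le\varphi_n\mbox{ for all }n\ge0\}$. Then, for every $J\in\mathcal{D}_n$
and every Borel set $O\subset C$,
$$
P[G,\ \tau\in J,\ Y\in O]\le\big(3\,\Phi_n\,2^{-n}\,Q(O)\big)^{1/2}.
$$
\end{prop}
{\it Proof.}
Fix $n'>n$. For $I\in\mathcal{D}_{n'}$, let $\hat m_I=m_I$ if
$m_{I'}\le\varphi_l$ whenever $I\subset I'\in\mathcal{D}_l$ and $l\le n'$, and let
$\hat m_I=0$ otherwise. This function is $\mathcal{C}_{t(I)}$-measurable. Let
$$
f=\sum_{I\in\mathcal{D}_{n'},\,I\subset J}\hat m_I .
$$
If $I'\in\mathcal{D}_l$ and $l\le n'$, the definition of the densities gives
$E_Q[\sum_{I\subset I'}m_I|\mathcal{C}_{t(I')}]=m_{I'}$, where the sum is over
$I\in\mathcal{D}_{n'}$. Hence
\begin{equation}\label{sibling}
E_Q\Big[\sum_{I\subset I'}\hat m_I\,\Big|\,\mathcal{C}_{t(I')}\Big]
\le m_{I'}1_{\{m_{I'}\le\varphi_l\}}\le\varphi_l .
\end{equation}
For $I\in\mathcal{D}_{n'}$ with $I\subset J$, the part of $J$ to the right of $I$
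is a disjoint union of intervals $I'\in\mathcal{D}_l$, at most one for each
$l\in(n,n']$. For each of them $\hat m_I$ is $\mathcal{C}_{t(I')}$-measurable.
Expanding the square and using (\ref{sibling}), we have
$$
E_Q[f^2]\le\sum_{I\subset J}E_Q[\hat m_I]\,(\varphi_{n'}+2\Phi_n)
\le3\,\Phi_n\,2^{-n}.
$$

Let $Y^{(n')}=W+\int h1_{[0,t_{n'}]}$. On $\{\tau\in I\}$ this process agrees with
$Y$ up to $t(I)$ and then has the increments of $W$. So
$P[Y^{(n')}\in\cdot\,,\tau\in I]$ has density $m_I$ on the whole Borel
$\sigma$-field of $C$. Therefore
$$
P[G,\ \tau\in J,\ Y^{(n')}\in O]\le E_Q[f1_O]
\le\big(3\,\Phi_n\,2^{-n}\,Q(O)\big)^{1/2}.
$$
By (A3) and (\ref{grid}), $Y^{(n')}\to Y$ uniformly as $n'\to\infty$. Fatou's
lemma gives the assertion for open $O$. The outer regularity of $Q$ extends it
to all Borel sets.
\qed

\medskip
The following lemma is standard.

\begin{lemma}\label{reduce}
For every $\mathcal{F}_t$-stopping time $S$ there is a
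$\{\mathcal{C}_{t+}\}$-stopping time $T$ such that
$S\wedge\tau=T(Y)\wedge\tau$ almost surely.
\end{lemma}
{\it Proof.}
For rational $t>0$, the event $\{S<t\}$ belongs to the completion of
$\sigma\{Y_s;s\le t\}\vee\sigma\{\tau\wedge t\}$. So there is
$O_t\in\mathcal{C}_t$ with $\{S<t<\tau\}=\{Y\in O_t,\,t<\tau\}$ almost surely.
We take $T(y)=\inf\{t\in\mathbf{Q};\ t>0,\ y\in O_t\}$.
\qed

\medskip
Third, we prove the remaining assertions of Theorem \ref{th1}.

\medskip
\noindent{\it Proof of Theorem \ref{th1}(3).}
The event $A$ belongs to $\mathcal{F}_\tau$, so $\tau_A$ and $\tau_{A^c}$ are
stopping times. Let $G_K$ be the event $G$ of Proposition \ref{second} for
$\varphi_n=K\exp(-n^\alpha)$. By Theorem \ref{th1}(1), $A^c=\bigcup_KG_K$ almost
surely. Proposition \ref{second} with $n=0$ gives $P[Y\in\cdot\,,A^c]\ll Q$.

For a Borel function $T$, the same proposition and the Cauchy--Schwarz inequality
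give
$$
P[G_K,\ \tau=T(Y)]\le\sum_{J\in\mathcal{D}_n}
\big(3\,\Phi_n\,2^{-n}\,Q(T\in J)\big)^{1/2}\le(3\Phi_n)^{1/2}.
$$
Letting $n\to\infty$ and then $K\to\infty$, we obtain $P[\tau=T(Y),A^c]=0$.

Let $S$ be a predictable time with an announcing sequence $(S^i)$, and let $T^i$
correspond to $S^i$ as in Lemma \ref{reduce}. On $\{S=\tau\}$ we have $S^i<\tau$,
and hence $\tau=\limsup_iT^i(Y)$. Thus $P[S=\tau,A^c]=0$, which means that
$\tau_{A^c}$ is totally inaccessible.

Finally, $Z$ is a nonnegative $Q$-supermartingale with $Z_0=1$, so
\begin{equation}\label{Zbounded}
\sup_{t\in\mathbf{T}}Z_t<\infty\qquad Q\mbox{-almost surely}.
\end{equation}
By absolute continuity, $\sup_nZ_{t_n}(Y)<\infty$ almost surely on $A^c$.
For the lower bound, let $R$ be the first time $t$ in a given finite subset of
$\mathbf{T}$ at which $Z_t\le\delta$. Then
$$
P[R(Y)<\tau]=\sum_tE_Q[Z_t1_{\{R=t\}}]\le\delta .
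$$
It follows that $\inf_nZ_{t_n}(Y)>0$ almost surely. So $\log(p_n/m_n)$ is bounded
on $A^c$. Theorem \ref{th1}(1), with an exponent in $(\alpha,1/2)$, gives the
bound for $p_n$.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{th1}(2).}
Let $\mathcal{N}=\{y;\sup_Im_I(y)=\infty\}$. We have $m_I\le Z_{t(I)}$
$Q$-almost surely, so $Q(\mathcal{N})=0$ by (\ref{Zbounded}). Since
$A\subset\{Y\in\mathcal{N}\}$, the singularity follows.

The $S_K$ are increasing bounded stopping times. Almost surely on $A^c$ we have
$Y\notin\mathcal{N}$ by Assertion (3), so $S_K\uparrow\infty$. On $A$ there is an
$n$ with $m_n>K$, so $S_K\le t_n<\tau$. For each rational $t$, the measure
$P[Y\in\cdot\,,\tau>t]$ is absolutely continuous on $\mathcal{C}_t$. Hence
$\sup_{t(I)\le t}m_I(Y)<\infty$ almost surely on $\{\tau>t\}$, and there
$\lim_KS_K\ge t$. Thus $S_K\uparrow\tau$ on $A$.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{th1}(4).}
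Let $\mathbf{H}_0$ be the rational span of an orthonormal basis of $\mathbf{H}$,
and let $\mathcal{N}'=\bigcup_{k\in\mathbf{H}_0}(\mathcal{N}+\int k)$. This is a
$Q$-null set containing $\mathcal{N}$, so $A=\{Y\in\mathcal{N}'\}$ almost surely.
A Borel set that is invariant under the shifts $\int k$, $k\in\mathbf{H}_0$, has
Wiener measure $0$ or $1$ (see \cite[Section 2.5]{Bogachev}). Applying this to
$\mathcal{N}'-\int h$ and using (A2), we obtain $P[A|\tau,h]\in\{0,1\}$.
\qed

\medskip
\noindent{\it Proof of Corollary \ref{col1}.}
Given $(\tau,h)$, the function $\rho_t$ is the density on $\mathcal{C}_t$ of the
law of $Y$, for $t<\tau$. Hence $E[e^{\ell_n}/\rho_{t_n}(Y)]=1$. By Markov's
inequality and the Borel--Cantelli lemma, for all large $n$,
\begin{equation}\label{upper}
\ell_n\le\int_0^{t_n}h_s\,dW_s+\frac12\int_0^{t_n}h_s^2\,ds+2\log n .
\end{equation}
Suppose that (\ref{energy}) fails. By (\ref{grid}), there is then $\delta>0$ such
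that $\int_0^{t_n}h_s^2ds\le(2-\delta)n\log2$ for all large $n$. Given $(\tau,h)$,
the stochastic integral is a time-changed Brownian motion, so it is $o(n)$.
Therefore $\log m_n=\ell_n-n\log2\to-\infty$, and $A$ does not occur.
\qed

\section{First-passage-type stopping times}
We now assume (B) and prove Theorem \ref{th2}. The time $\tau$ has the density
$F'(r)=\gamma(r,x_0)$, which is bounded, continuous and positive. On
$\{\tau>t\}$, its conditional density given $\mathcal{H}_t$ is $\gamma(r-t,X_t)$.
Together with the Cameron--Martin theorem, this gives
\begin{equation}\label{joint}
P[\tau\in dr,\ Y\in O]=E_Q[q(r,t;\cdot)1_O]\,dr,\qquad r>t,\ O\in\mathcal{C}_t .
\end{equation}
Let $P^r=P[\,\cdot\,|\tau=r]$. For almost every $r$ and all $t\in\mathbf{T}$ with
$t<r$, the function $q(r,t;\cdot)/F'(r)$ is therefore the density on
$\mathcal{C}_t$ of the law of $Y$ under $P^r$.

\medskip
\noindent{\it Proof of Theorem \ref{th2}(1).}
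We have $u\gamma(u,x)\le1$, and we may take
$Z_t(y)=E[1_{\{\tau>t\}}\rho_t(y)]$. So $(r-t)q(r,t;y)\le Z_t(y)$. By
(\ref{Zbounded}) and Theorem \ref{th1}(3), the upper limit in the assertion is
finite almost surely on $A^c$.

Conversely, for $I\in\mathcal{D}_n$, Equation (\ref{joint}) gives
$$
P[\tau\in I,\ q(\tau,t(I);Y)\le n^{-2}F'(\tau)L_I(Y)]
\le n^{-2}\int_IF'(r)E_Q[L_I]\,dr=n^{-2}2^{-n}.
$$
We sum over $I$ and use the Borel--Cantelli lemma and (\ref{grid}). Then, for all
large $n$,
$$
(\tau-t_n)\,q(\tau,t_n;Y)\ge\frac{F'(\tau)}{\sup F'}\,n^{-4}\,m_n .
$$
The right-hand side is unbounded on $A$ by Theorem \ref{th1}(1).
\qed

\medskip
\noindent{\it Proof of Theorem \ref{th2}(2).}
Let $\bar q_r=\limsup_{t\uparrow r}q(r,t;\cdot)$ and
$\bar Z_r=\limsup_{t\uparrow r}Z_t$. These are predictable processes on $C$.
Note that $\mathcal{C}_{r-}=\mathcal{C}_r$. For almost every $r$, the convergence
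theorem for likelihood ratios shows that $\bar q_r$ is $Q$-almost surely a finite
limit, and that
$$
F'(r)\,P^r[Y\in O,\ \bar q_r(Y)<\infty]=E_Q[\bar q_r1_O],\qquad O\in\mathcal{C}_r .
$$
The process $Z_t-E_Q[Z_r|\mathcal{C}_t]$, $t<r$, is a nonnegative supermartingale
with mean $F(r)-F(t)$. So $Z_t\to Z_r>0$ $Q$-almost surely as $t\uparrow r$.
Hence, for almost every $r$, the limit $\lambda_r$ exists almost surely on
$\{\tau>r\}$ and equals $\bar q_r(Y)/\bar Z_r(Y)<\infty$.

By Lemma \ref{reduce} and the monotone class theorem, a nonnegative
$\mathcal{F}_t$-predictable process agrees on $(0,\tau]$ with $\phi(Y)$ for some
predictable process $\phi\ge0$ on $C$. For such a process,
$$
E[\phi_\tau(Y)1_D]=\int_0^\infty E_Q[\phi_r\bar q_r]\,dr
=E\Big[\int_0^\tau\phi_r(Y)\lambda_r\,dr\Big].
$$
This identifies the compensator of $1_DN$. The compensator of $1_{D^c}N$ is
$\int1_{\{\bar q_r(Y)=\infty\}}d\Lambda_r$. It is singular, because the set
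$\{r\le\tau;\bar q_r(Y)=\infty\}$ almost surely has Lebesgue measure zero.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{th2}(3).}
Since
$E[\int_0^\tau|b(X_t)|1_{\{X_t\le1\}}dt]=2\int_0^1(x\wedge x_0)|b(x)|dx$,
Assumption (A3) holds. By Theorem \ref{th1} and Assertion (2), it suffices to show
that $P[A]$ and $P[D]$ belong to $\{0,1\}$.

Let $R$ be a three-dimensional Bessel process from $0$, let $w$ be an independent
Brownian motion, and let $\eta_u=w_u+\int_0^ub(R_s)ds$. For $0<u\le\delta$, let
$\Theta^\delta_u$ be the density, with respect to Wiener measure, of the law of the
increments of $\eta$ on $[u,\delta]$. It is a positive Brownian martingale as $u$
decreases, and we take a continuous version.

We use the following fact. Let $\delta<\delta'$, and let $\zeta$ be a process on
$[0,\delta']$ that is a Brownian motion plus an independent drift, with finite
energy on every $[u,\delta']$, $u>0$. Suppose that its law on $[0,\delta]$ is
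absolutely continuous with respect to that of $\eta$. Let $\Theta'_u$ be the
density of its increments on $[u,\delta']$. Then
\begin{equation}\label{ratio}
\lim_{u\downarrow0}\,\Theta'_u(\zeta)/\Theta^\delta_u(\zeta)\in(0,\infty)
\qquad\mbox{almost surely}.
\end{equation}
Indeed, given the drift, the increments on $[\delta,\delta']$ are independent of
the path on $[0,\delta]$ and have an absolutely continuous law. So the law of
$\zeta$ is absolutely continuous with respect to the product of the law of $\eta$
on $[0,\delta]$ and Wiener measure on $[\delta,\delta']$. The ratio in
(\ref{ratio}) is the corresponding density martingale, which proves the fact.

Taking $\zeta=\eta$, we see that the events
$$
\{\limsup_{u\downarrow0}u\,\Theta^\delta_u(\eta)=\infty\},\qquad
\{\limsup_{u\downarrow0}\Theta^\delta_u(\eta)<\infty\}
$$
do not depend on $\delta$, up to null sets. By Blumenthal's law for $(R,w)$, each
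has probability $0$ or $1$.

Under $P^r$, the process $(X_{r-u})_{u\le r}$ is a three-dimensional Bessel bridge
from $0$ to $x_0$. Its law on $[0,\delta]$, $\delta<r$, is equivalent to that of $R$
(see \cite[Sections VII.4 and XI.3]{RevuzYor}). So (\ref{ratio}) applies to
$\zeta_u=Y_r-Y_{r-u}$ with $\delta'=r$. In this case
$\Theta'_{r-t}(\zeta)=q(r,t;Y)/F'(r)$ for $t\in\mathbf{T}$, $t<r$. By Assertion
(1), $P^r[A]$ and $P^r[D]$ equal the probabilities of the two events above, for
almost every $r$.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{th2}(4).}
The signal consists of short pulses emitted when $X$ reaches low levels. Let
$$
n_j=2^{3^j},\qquad z_j=n_j2^{-n_j/2},\qquad
\mu_j=\sqrt{2n_j\log2}-\sqrt{2\log j}+\frac{c}{\sqrt{2\log2}} .
$$
We use only those $j\ge1$ for which $z_j<x_0$. Let $T_j$ be the hitting time of
$z_j$ by $X$, and let $J_j$ be the interval of $\mathcal{D}_{n_j}$ that follows the
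one containing $T_j$. We define
$$
h_t=1_{\{t<\tau\}}\sum_j\mu_j|J_j|^{-1/2}1_{J_j}(t),
$$
omitting a term if $J_j$ does not exist or is unbounded. This process is
progressively measurable, because $J_j$ is known at time $T_j\le t(J_j)$.

The variable $\tau-T_j$ has the law of $z_j^2/\xi^2$, with $\xi$ standard normal.
By the Borel--Cantelli lemma, almost surely for all large $j$,
\begin{equation}\label{distance}
n_j2^{-n_j}\le\tau-T_j\le n_j^32^{-n_j}.
\end{equation}
The intervals of $\mathcal{D}_n$ near $\tau$ have lengths comparable to $2^{-n}$.
Here and below the implied constants may be random. Hence, for all large $j$, the
interval $J_j$ lies in $[T_j,T_{j+1})$ and is one of the $n_j^4$ intervals of
$\mathcal{D}_{n_j}$ that immediately precede $I_{n_j}$. Also $T_j\uparrow\tau$ and
$\sum|\mu_j||J_j|^{1/2}<\infty$, so (B) holds.

For $T_j\le t<T_{j+1}$ we have $\int_0^th_s^2ds\le(2+o(1))n_j\log2$. By
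(\ref{distance}), we also have $-\log(F(\tau)-F(t))\ge(1-o(1))n_j\log2$. So the
left-hand side of (\ref{energy}) is at most $2$.

We write $y(J)$ for the increment of a path $y$ over $J$, and we put
$$
\xi_j=|J_j|^{-1/2}W(J_j),\qquad \Delta_j=\frac12\mu_j^2+\mu_j\xi_j .
$$
Given $X$, the $\xi_j$ with large $j$ are independent and standard normal. By the
two Borel--Cantelli lemmas, $\xi_j=O(\sqrt{\log j})$ and
$\limsup_j(\xi_j-\sqrt{2\log j})=0$. Since
$$
\Delta_j=n_j\log2+\sqrt{2n_j\log2}\,(\xi_j-\sqrt{2\log j})+c\sqrt{n_j}+O(\log j),
$$
we have $\Delta_j\sim n_j\log2$ and
\begin{equation}\label{Delta}
\limsup_{j\to\infty}\,n_j^{-1/2}(\Delta_j-n_j\log2)=c .
\end{equation}

We first prove the lower bound. For $I\in\mathcal{D}_{n_j}$, let
$$
L'_I(y)=n_j^{-4}\sum_J\exp\Big(\mu_j|J|^{-1/2}y(J)-\frac12\mu_j^2\Big),
$$
where $J$ runs over the $n_j^4$ intervals of $\mathcal{D}_{n_j}$ that immediately
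precede $I$, or over all the preceding ones if there are fewer. This function is
$\mathcal{C}_{t(I)}$-measurable, and the mean of $L'_I(Y)/L_I(Y)$ under $P^I$ is
$E_Q[L'_I]\le1$. By the Borel--Cantelli lemma, for all large $j$,
$$
\ell_{n_j}\ge\log L'_{I_{n_j}}(Y)-2\log n_j\ge\Delta_j-6\log n_j .
$$
In the last step we kept only the term $J=J_j$. By (\ref{Delta}),
$\limsup_nn^{-1/2}\log m_n\ge c$.

For the upper bound, let $n$ be large and choose $j$ with $T_j\le t_n<T_{j+1}$.
By (\ref{grid}) and (\ref{distance}), $n\ge n_j-O(\log n_j)$. The intervals $I_n$
and $J_j$ are nested or disjoint, and $\tau\notin J_j$. So $t_n$ is not an interior
point of $J_j$, and the $j$-th pulse contributes either $0$ or $\Delta_j>0$ to
(\ref{upper}). The earlier pulses contribute $O(n_{j-1})=O(n_j^{1/3})$. By
(\ref{Delta}),
$$
\log m_n\le(c+o(1))\sqrt{n_j}-(n-n_j)\log2+2\log n .
$$
If $n<n_j$, then $n_j-n=O(\log n_j)$. If $n\ge n_j$, then
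$|c|(\sqrt n-\sqrt{n_j})\le(n-n_j)\log2$ for large $j$. In both cases
$\log m_n\le(c+o(1))\sqrt n$, which completes the proof.
\qed

\end{document}
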